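# Control Without Tree Codes: A Static Quantizer Attains the Optimal Stabilization Threshold of a Scalar Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider keeping the $\eta$-th moment of an unstable scalar plant bounded across a memoryless binary-input symmetric channel with a finite output alphabet. The optimal threshold on the plant gain is defined by allowing unlimited memory, shared randomness and noiseless channel feedback. We show that every plant strictly below this threshold can be stabilized with a sensor that has no memory at all. The sensor is a fixed quantizer of the current measurement, there is no feedback link, and the controller is a randomized finite automaton with one counter.

We also characterize the threshold when the noise is only known to have a bounded moment of order $\gamma>\eta$. It is the smaller of the anytime-capacity threshold and an explicit Chernoff term, and the latter is inactive for $\gamma\ge2\eta$. For a class of $m$-dimensional plants we obtain a corresponding sufficient condition, with a sensor that sees only its last $3m$ measurements. The tables in our construction are finite but very large.

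## I. Introduction

An unstable plant amplifies every mistake that its controller leaves uncorrected. When measurements arrive over a noisy link, old data must therefore become reliable exponentially fast. Sahai and Mitter [2] made this precise: for a scalar plant with bounded noise, moment stabilization is governed by the *anytime capacity* of the link with feedback.

This led to a search for usable tree codes [3]. Sukhavasi and Hassibi [4] showed that random linear time-invariant codes are anytime reliable. Khina, Halbawi and Hassibi [1] decoded them sequentially, with small expected work below the cutoff rate. They also pointed out that the work is heavy tailed, so that a controller of limited speed eventually loses the plant. Explicit good tree codes have since been constructed [5], including efficiently decodable ones [6].

Three difficulties remain. First, the output of a tree code depends on the whole past, so the sensor must process an ever longer history.

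Second, tree codes do not in general reach the true limit, since feedback can raise the anytime exponent [7]; see [8] for a concrete feedback code. To reach the limit without a feedback link, Sahai and Mitter signal the channel outputs through the plant to an observer that runs a feedback code of unbounded memory. They also give an almost memoryless observer, but it is time varying and randomly labeled, and it is only shown to attain the random-coding exponent [2, Sec. V].

Third, the anytime theory assumes bounded noise. Sharp results for unbounded noise are known for noiseless links [9], [10] and for erasure-type links [11]. For general discrete memoryless channels with feedback, Yüksel [12] characterized asymptotic mean stationarity and gave sufficient conditions for a finite second moment.

In this work we remove all three difficulties for scalar plants over binary-input symmetric channels with finite output. Theorem 2 identifies the threshold for bounded and unbounded noise in terms of anytime capacity, and attains it with a static quantizer. The controller randomizes privately and performs one table lookup, one counter update and one scaling per step. Theorem 3 gives a sufficient condition for single-input single-output vector plants.

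The main step, Lemma 1, shows that the receiver of any anytime code can tell unusually well when it is unreliable. This allows us to cut a finite piece out of the code and reuse it forever, carrying a single integer from one use to the next.

We borrow several ideas: zooming [13], [9], probing a fixed quantizer by moving the state [14], signaling through the plant [2], confirm/deny signaling [15], and logarithmically spaced quantizer cells [16].

## II. Problem Setup and Motivation

Logarithms are to base 2, and $K$ denotes a finite constant that may change from line to line. The plant is
$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t,\qquad y_t=\mathbf Cx_t+v_t,\qquad t\ge1,$$
with $x_t\in\mathbb R^m$ and $u_t,y_t\in\mathbb R$. The *scalar plant* has $m=1$, $\mathbf B=\mathbf C=1$ and $\mathbf A=\lambda$, where $|\lambda|>1$.

At time $t$ the observer measures $y_t$ and sends a packet $c_t\in\{0,1\}^n$. The controller receives $z_t\in\mathcal Z^n$ and applies $u_t$.

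As in [1], the channel $W$ is memoryless, binary-input and output-symmetric: $W(z|0)=W(-z|1)$. We assume that $\mathcal Z$ is finite and that some output is possible under both inputs. We realize each output as $(-1)^cz^\circ$, where $c$ is the input bit and the variables $z^\circ$ are i.i.d. with law $W(\cdot|0)$.

**Definition 1.** Fix $\eta>0$, $\gamma\in(\eta,\infty]$ and $\Omega>0$. The noise is *admissible* if $x_1$ and each $v_t$ and $w_t$ have conditional $L^\gamma$ norm at most $\Omega$, given the past. It may depend adversarially on the past, but not on future channel noise or future random choices. A scheme *stabilizes* the plant if $\mathbb E\|x_t\|^\eta$ is bounded uniformly over $t$ and over admissible noise.

The case $\gamma=\infty$ is bounded noise. Gaussian noise is admissible for every finite $\gamma$ and a suitable $\Omega$.

**Definition 2.**

- In an *unrestricted scheme*, $c_t$ is any function of $y_1,\dots,y_t$, of $z_1,\dots,z_{t-1}$ and of shared randomness. The control $u_t$ is any function of $z_1,\dots,z_t$ and of that randomness.
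- A *static quantizer* is an observer $c_t=Q(y_t)$, with $Q$ fixed and deterministic.
- A *counter controller* has a finite state and an integer $j\ge0$. On receiving $z_t$, it draws a new state, a counter increment and a number $g$ from a finitely supported law. This law depends only on the state, on $z_t$ and on $\min(j,j_0)$. It then applies $u_t=\Lambda^jg$. Here $j_0$ and $\Lambda>1$ are constants.

A static quantizer is more flexible than it looks. By shifting the state, the controller chooses which part of $Q$ is evaluated, and so which question the sensor answers. A large shift costs moments, however, so only boundedly many questions are available at each scale. We must show that this is enough.

## III. Preliminaries: Anytime Codes and the Chernoff Function

### A. Anytime Codes with Feedback

**Definition 3.** Let $b_1,b_2,\dots$ be independent fair bits. In an *$(R,\alpha)$ code*, $c_t$ is a function of $b_1,\dots,b_{\lfloor Rt\rfloor}$, of $z_1,\dots,z_{t-1}$ and of shared randomness. For all $i$ and $t$, the receiver can estimate $(b_1,\dots,b_i)$ at time $t$ with error probability at most $K2^{-\alpha(t-i/R)}$.

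Let $\lambda_{\rm any}$ be the supremum of the numbers $\Lambda>1$ for which an $(R,\alpha)$ code exists with $R>\log\Lambda$ and $\alpha>\eta\log\Lambda$. Put $\lambda_{\rm any}=1$ if there is none.

**Theorem 1** ([2, Th. 3.3]). *If an unrestricted scheme stabilizes the scalar plant, then $|\lambda|\le\lambda_{\rm any}$.*

We recall the argument. Take $R<\log|\lambda|$ and simulate the loop with $x_1=0$, $v_t=0$ and
$$w_t=\epsilon\lambda^t\sum_{i:\lceil i/R\rceil=t}b_i|\lambda|^{-i/R}.$$
This noise is admissible for small $\epsilon>0$. Since $|\lambda|^{1/R}>2$, for given controls two bit strings that differ within their first $i$ places produce values of $x_{t+1}$ at least $|\lambda|^{t-i/R}/K$ apart. The receiver chooses the string that minimizes $|x_{t+1}|$. By Markov's inequality this is an $(R,\eta\log|\lambda|)$ code.

### B. The Chernoff Function

For $0<\sigma<1$ put
$$\psi(\sigma)=-n\log\sum_{z\in\mathcal Z}W(z|1)^\sigma W(z|0)^{1-\sigma},\qquad \sigma_\gamma=\min\Big\{\frac12,\ 1-\frac\eta\gamma\Big\}.$$
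The function $\psi$ is finite, nonnegative, continuous and concave, and $\psi(\sigma)=\psi(1-\sigma)$. Hence it is nondecreasing on $(0,1/2]$.

If $p$ and $p'$ are mixtures of the packet laws $W^n(\cdot|c)$, then
$$\sum_zp(z)^\sigma p'(z)^{1-\sigma}\ge2^{-\psi(\sigma)}.\tag{1}$$
Indeed, (1) holds for two fixed packets, and its left side is jointly concave in $(p,p')$.

## IV. From an Anytime Code to a Finite Round

### A. Anytime Reliability Improves Itself

**Lemma 1.** *Let $S$ be a finitely valued random variable, sent by any causal encoder with feedback. Let $\varepsilon_t$ be one minus the largest posterior probability of a value of $S$, given the shared randomness and $z_1,\dots,z_t$. Suppose that $\mathbb E\varepsilon_t\le K_12^{-\alpha t}$ for all $t\ge0$. If $0<\sigma\le1/2$ and $\psi(\sigma)<\alpha$, then*
$$\mathbb E\,\varepsilon_t^{1-\sigma}\le\frac{1+2^{\psi(\sigma)}}{1-2^{\psi(\sigma)-\alpha}}\,K_12^{-\alpha t}.$$

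Jensen's inequality alone would give only the exponent $(1-\sigma)\alpha$.

*Proof.* Write $\psi=\psi(\sigma)$ and let $0<s\le\sigma$. Condition on the receiver's history at time $t$, and suppose that $\varepsilon=\varepsilon_t>0$. Put $a=1-\varepsilon$. Let $p$ be the law of $z_{t+1}$ given that $S$ takes its most likely value, and $p'$ its law given that it does not.

If $ap(z)\ge\varepsilon p'(z)$, that value remains most likely. The contribution of $z$ to the conditional mean of $\varepsilon_{t+1}^{1-s}$ is then
$$(ap+\varepsilon p')^s(\varepsilon p')^{1-s}\ge(ap)^s(\varepsilon p')^{1-s}.$$
For every other $z$, the right side is at most $\varepsilon p'(z)$. By (1), the conditional mean is therefore at least $2^{-\psi}a^s\varepsilon^{1-s}-\varepsilon$.

Since $a^s+\varepsilon^s\ge1$, we also have $\varepsilon^{1-s}\le a^s\varepsilon^{1-s}+\varepsilon$. Thus $M_t(s)=\mathbb E\varepsilon_t^{1-s}$ satisfies
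$$M_t(s)\le2^\psi M_{t+1}(s)+(1+2^\psi)K_12^{-\alpha t}.\tag{2}$$
If $2^{\psi t}M_t(s)\to0$, iterating (2) gives the asserted bound for $M_t(s)$.

Choose $0=s_0<s_1<\dots<s_k=\sigma$ with $\alpha(1-s_{l+1})/(1-s_l)>\psi$ for all $l$. If $M_t(s_l)=O(2^{-\alpha t})$, then by Jensen's inequality
$$M_t(s_{l+1})\le M_t(s_l)^{(1-s_{l+1})/(1-s_l)}=o(2^{-\psi t}).$$
So the asserted bound holds at $s_{l+1}$, and induction on $l$ finishes the proof. ∎

### B. One Round

For the rest of this section we assume the following. The matrix $\mathbf A$ is block diagonal. Each coordinate $l$ carries a number $\Lambda_l>1$, constant on each block, and each block has a norm in which $\mathbf A$ expands by at most that number. Put $\Lambda=\max_l\Lambda_l$ and $R_A=\sum_l\log\Lambda_l$. There is an $(R,\alpha)$ code with
$$R>R_A,\qquad\eta\log\Lambda<\min\{\alpha,\psi(\sigma_\gamma)\}.\tag{3}$$
Let $\|\cdot\|$ be the maximum of the block norms, scaled so that $\|e\|\ge\|e\|_\infty$. For the scalar plant we take $\Lambda=|\lambda|$.

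We fix $\sigma\in(0,\sigma_\gamma]$ and $\alpha'$, with both $\psi(\sigma)$ and $\alpha'$ greater than $\eta\log\Lambda$, as follows.

- If $\psi\ge\alpha$ throughout $(0,\sigma_\gamma]$, take $\sigma$ small and $\alpha'=(1-\sigma)\alpha$.
- Otherwise, continuity gives a $\sigma$ with $\eta\log\Lambda<\psi(\sigma)<\alpha$. Take $\alpha'=\alpha$.

By Jensen's inequality in the first case, and Lemma 1 in the second,
$$\mathbb E\varepsilon_t\le K2^{-\alpha(t-t_0)}\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E\varepsilon_t^{1-\sigma}\le K'2^{-\alpha'(t-t_0)}\ \text{ for all }t,\tag{4}$$
where $K'$ does not depend on $t_0$.

Put $\kappa=\eta/(1-\sigma)$, so that $\eta<\kappa\le\gamma$. For an estimation error $e$ and a scale $\ell>0$, define
$$V(e,\ell)=\max\{\ell^\eta,\ \|e\|^\kappa\ell^{\eta-\kappa}\}.$$
This function is homogeneous of degree $\eta$ and dominates both $\ell^\eta$ and $\|e\|^\eta$. Its second term penalizes a controller that is confident and wrong.

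A *round* is a randomized adaptive procedure, with finitely many possible courses, that interrogates an unknown point $e\in\mathbb R^m$. In each step it chooses a *query* $q:\mathbb R^m\to\{0,1\}^n$ and sees the channel output for $q(e)$. After $T\ge1$ steps it stops with an estimate $\hat e$ and a zoom factor $Z>0$. Its *cost* is
$$V\big(\mathbf A^T(e-\hat e),\ \Lambda^TZ\big),$$
where $\mathbf A^T$ is the $T$-th power of $\mathbf A$.

**Proposition 1.** *For every $\delta>0$ there are a round, whose zoom factors are integer powers of $\Lambda$, and constants $\Gamma,L,\mu>0$ such that the following hold for every $e$.*

1. *The expected cost is at most $\delta V(e,1)$.*
2. *Whatever the channel outputs, the cost is at most $\Gamma V(e,1)$.*
3. *Each query is constant on each of finitely many boxes in $[-3L,3L]^m$, and zero elsewhere. With probability at least $1-\delta/\Gamma$ over the initial random choices, every query that can then occur is constant on the ball of radius $\mu$ around $e$.*

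*Proof.* We choose large parameters $G,M,L,N,k'$, in this order, with $G>1$ and $L\ge G^{1/\kappa}$. In this proof $K$ depends on none of them.

*Step 1: two hypotheses.* Let the first bit of the code mean "inside" ($b_1=1$) or "outside" ($b_1=0$), and call the later bits the *label*. When $b_1=0$, let the encoder use a label drawn from the shared randomness. This does not increase the probability of error for $b_1$.

The receiver now knows the packet that would be sent in the outside case. Add this packet modulo 2 to every transmission, and let the receiver undo the addition by changing signs. By the symmetry of the channel, we may thus assume that *outside always sends zeros*.

Only finitely many encoding rules are possible during the first $N$ steps. A *transcript* consists of the rule and the outputs so far. Let $P_0$ be its law when outside, and $P_1$ its law when inside with a uniform label. Applying (4) to $b_1$ gives, for $t\le N$,
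$$\Phi_t:=\sum\max(P_0,P_1)^\sigma\min(P_0,P_1)^{1-\sigma}\le K2^{-\alpha't},\tag{5}$$
where the sum is over transcripts of length $t$.

Let $\varepsilon^{(i)}$ be the posterior error probability of the first $i$ label bits at time $N$, given "inside". Applying (4) conditionally on $b_1=1$ gives
$$\mathbb E_1\big(\varepsilon^{(i)}\big)^{1-\sigma}\le K2^{-\alpha'(N-i/R)}.\tag{6}$$

*Step 2: labels of points.* Let $k=\lfloor RN\rfloor$ and $k'\ge k+2$. Draw $U$ uniformly from the points of $[1/4,3/4)^m$ whose coordinates are multiples of $2^{-k'}$, and put $\theta=U+e/(4L)$. Call $e$ *inside* if $\theta\in[0,1)^m$. Inside points lie in $[-3L,3L]^m$, and outside points have $\|e\|\ge L$.

List the binary digits of the coordinates of an inside $\theta$, ordering the $h$-th digit of coordinate $l$ by the value $h/\log\Lambda_l$. The first $k$ digits form the label of $e$. For fixed $e$, each label occurs with probability at most $2^m2^{-k}$. So, at the price of a factor $2^m$, the inside case may be averaged under $P_1$.

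The first $i$ label bits include at least $i\log\Lambda_l/R_A-1$ digits of coordinate $l$. If $e$ and $\hat e$ share these bits, where $0\le i\le k$, then
$$\|\mathbf A^N(e-\hat e)\|\le KL\max_l\Lambda_l^{N-i/R_A}\le D_i:=KL\,\Lambda^{N-i/R}\,2^{-ci/R},\tag{7}$$
with $c=(R/R_A-1)\min_l\log\Lambda_l>0$.

*Step 3: the round.* Draw $U$ and, independently, the encoding rule. Run the code: each query assigns to an inside point the packet of its label, and to an outside point the zero packet. Track the likelihood ratio $r_t=P_0/P_1\in[0,\infty]$. Raise an *alarm* at the first time $\tau\le N$ with $r_\tau\ge G$.

After an alarm, use the query that is all ones inside and zero outside. Extend $P_0$, $P_1$ and $r_t$ accordingly. Stop as soon as $r_t\le1$, or after $M$ further steps. Set
$$\hat e=0,\qquad Z=\min\{L,\max(1,r_T^{1/\kappa})\}.$$

If there is no alarm, stop at $T=N$. For an estimated label, let $D=D_i$, where $i$ is the length of its common prefix with the true label. Choose the estimate that minimizes $\mathbb E_1[D^\kappa\mid\text{transcript}]$, and write the minimum as $(\Lambda^NY)^\kappa$. Note that $0<Y\le KL$. Let $\hat e$ be the lower corner of the box of points with that label, and set
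$$Z=\max\{r_N^{1/\kappa},Y\}.$$

A transcript that is impossible under both laws ends the round at once, with $\hat e=0$ and $Z=1$.

*Step 4: rounds with an alarm.* Here $1\le Z\le L$. The cost divided by $V(e,1)$ is therefore at most $\Lambda^{\eta T}Z^\eta$ inside, and at most $\Lambda^{\eta T}Z^{\eta-\kappa}$ outside.

Consider first the alarms that end with $r_T\le1$, so that $Z=1$. Fix $\sigma'\in(0,\sigma)$ with $\psi(\sigma')>\eta\log\Lambda$. On the event $\{\tau=t,\ T>t+u\}$ we have $r_{t+u}>1$. Under $P_1$, each step after the alarm multiplies the mean of $r^{\sigma'}$ by $2^{-\psi(\sigma')}$. Hence
$$P_1(\tau=t,\,T>t+u)\le2^{-u\psi(\sigma')}\,\mathbb E_1[r_t^{\sigma'};\tau=t]\le2^{-u\psi(\sigma')}G^{\sigma'-\sigma}\Phi_t.$$
Multiply by $\Lambda^{\eta(t+u+1)}$ and sum over $t\ge1$ and $u\ge0$. By (5), these alarms contribute at most
$$KG^{\sigma'-\sigma}\tag{8}$$
under $P_1$. They contribute no more under $P_0$, since $P_0\le P_1$ on their transcripts.

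The other alarms have $T=\tau+M$ and $r_T>1$. For them $Z^\eta\le r_T^{1-\sigma}$ and $Z^{\eta-\kappa}\le r_T^{-\sigma}+L^{\eta-\kappa}$. On the part with $\tau=t$, the means $\mathbb E_1r_T^{1-\sigma}$ and $\mathbb E_0r_T^{-\sigma}$ both equal a sum of $P_1^\sigma P_0^{1-\sigma}$. This sum is at most $2^{-M\psi(\sigma)}P_0(\tau=t)$, because $P_1\le P_0$ at the alarm. Moreover,
$$P_0(\tau=t)\le P_0(r_{t-1}<G)\le G\Phi_{t-1}.$$
By (5), these alarms contribute, under either law, at most
$$KG\Lambda^{\eta M}\big(2^{-M\psi(\sigma)}+L^{\eta-\kappa}\big).\tag{9}$$

*Step 5: rounds without an alarm.* Inside, the cost is at most $(\Lambda^NZ)^\eta+D^\kappa(\Lambda^NZ)^{\eta-\kappa}$. The conditional mean of this quantity under $P_1$ is at most
$$2\Lambda^{\eta N}Z^\eta\le2\Lambda^{\eta N}\big(r_N^{1-\sigma}+Y^\eta\big),$$
and we recall that $V(e,1)\ge1$. Outside, both $Z$ and $\|\hat e\|$ are at most $KL\le K\|e\|$. The cost is then at most $K\Lambda^{\eta N}r_N^{-\sigma}V(e,1)$.

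The two terms that involve $r_N$ are controlled by
$$\Lambda^{\eta N}\sum_{r_N<G}P_1^\sigma P_0^{1-\sigma}\le G\Lambda^{\eta N}\Phi_N,$$
which tends to zero as $N\to\infty$.

To bound $Y$, compare our estimate with a label sampled from the posterior. The latter errs within its first $i$ bits with conditional probability at most $2\varepsilon^{(i)}$. Hence
$$(\Lambda^NY)^\kappa\le D_k^\kappa+2\sum_{i<k}\varepsilon^{(i+1)}D_i^\kappa.$$
Raise this to the power $1-\sigma$, and use subadditivity, (6) and (7):
$$\mathbb E_1(\Lambda^NY)^\eta\le KL^\eta\sum_{i=0}^k2^{-(\alpha'-\eta\log\Lambda)(N-i/R)-\eta ci/R}.$$
Every term is exponentially small in $N$, uniformly in $i$, so the sum tends to zero.

*Step 6: choice of parameters.* Choose $G$ to make (8) small. Then choose $M$, and after it $L$, to make (9) small. Neither bound depends on $N$, so we may next choose $N$ to make the terms of Step 5 small. Rounding $Z$ up to a power of $\Lambda$ multiplies the cost by at most $\Lambda^\eta$. This proves the first assertion.

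The values of $T$ and $Z$ lie in finite sets that do not depend on $k'$, and $\|\hat e\|\le KL$. This gives the second assertion, with $\Gamma$ independent of $k'$.

Finally, the probability that some coordinate of $\theta$ is within $2^{-k'}$ of a multiple of $2^{-k}$ is at most $3m2^{k-k'}$. Choose $k'$ to make this at most $\delta/\Gamma$, and take $\mu=4L2^{-k'}$. ∎

### C. Repeating the Round

In both constructions below, a round starts with an error $e$ and a scale $\ell=\ell_0\Lambda^j$, where $j\ge0$ and $\ell_0\ge1$. It interrogates the point $e/\ell$ and occupies $T+d$ time steps, for a fixed overhead $d$. The next round starts with
$$e^+=\mathbf A^{T+d}(e-\ell\hat e)+\text{accumulated plant noise},\qquad\ell^+=\max\{\ell_0,\Lambda^{T+d}Z\ell\}.\tag{10}$$

We use Proposition 1 with $\delta=2^{-\kappa}\Lambda^{-d\eta}/6$. Let $\bar T$ be the largest value of $T+d$. Let $\nu$ be the sum of the norms of all noise samples in the $\bar T$ steps from the start of the round. Since $\kappa\le\gamma$, the conditional mean of $\nu^\kappa$ is bounded. Write $V=V(e,\ell)$ and $V^+=V(e^+,\ell^+)$.

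**Lemma 2.** *There is a $\Gamma'\ge1$, independent of $\ell_0$, such that whatever packets are sent,*
$$V^+\le\Gamma'V+K(\ell_0^\eta+\nu^\kappa).\tag{11}$$
*Suppose in addition that, for some $K_2$ independent of $\ell_0$, the following holds whenever $\nu\le\ell_0/K_2$: each query $q$ is answered by $q(e')$ for some $e'$ with $\|e'-e/\ell\|\le K_2\nu/\ell_0$. Then, for all large $\ell_0$,*
$$\mathbb E[V^+\mid\text{past}]\le V/2+K(\ell_0^\eta+1).\tag{12}$$

*Proof.* Raising the scale to $\ell_0$ adds at most $\ell_0^\eta$ to $V$. Also $\|a+b\|^\kappa\le2^\kappa(\|a\|^\kappa+\|b\|^\kappa)$. Thus (10) gives
$$V^+\le2^\kappa\Lambda^{d\eta}\ell^\eta\cdot(\text{cost at }e/\ell)+K(\ell_0^\eta+\nu^\kappa),$$
and (11) follows.

Couple the actual round with an ideal one, in which the queries are answered at $e/\ell$, by using the same random choices and the same variables $z^\circ$. By the third assertion of Proposition 1 and Markov's inequality for $\nu$, the two rounds differ with probability at most $2\delta/\Gamma$ once $\ell_0$ is large. The expected cost is then at most $3\delta V(e/\ell,1)$, which gives (12). ∎

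Since rounds have random lengths, we need one more standard fact.

**Lemma 3.** *Call the members of an increasing sequence of stopping times marked, and suppose that their gaps are at most $T^*$. Let $V_t\ge0$ be known at each marked time $t$, and suppose that the next such value has conditional mean at most $V_t/2+K$. If the first marked time is fixed and its value has finite mean, then $\sup_t\mathbb E[V_t;\ t\text{ is marked}]<\infty$.*

*Proof.* Let $\rho=2^{1/T^*}$, and let $S(t)$ be the first marked time at or after $t$. Put $a_t=\mathbb E[\rho^{S(t)-t}V_{S(t)}]$. Considering separately whether or not $t$ is marked gives $a_{t+1}\le a_t/\rho+2K$. So $a_t$ is bounded, and it dominates the quantity in question. ∎

## V. Stabilization with a Static Quantizer

**Theorem 2.** *Consider the scalar plant, with the channel and noise of Section II. Put*
$$\lambda^*=\min\big\{\lambda_{\rm any},\ 2^{\psi(\sigma_\gamma)/\eta}\big\}.$$

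*(a) If $1<|\lambda|<\lambda^*$, a static quantizer $Q$ and a counter controller stabilize the plant. There are $y_0>0$ and $\Theta>1$ such that $Q$ is zero below $y_0$, has finitely many steps on $[y_0,\Theta y_0]$, and satisfies $Q(\Theta y)=Q(y)$ for $y\ge y_0$.*

*(b) If $\gamma\ge2\eta$, then $\lambda^*=\lambda_{\rm any}$.*

*(c) If $|\lambda|>\lambda^*$, no unrestricted scheme stabilizes the plant.*

*Proof of (a).* Condition (3) holds with $\Lambda=|\lambda|$. Take the round of Section IV-C with $d=0$. We shall choose a large integer $J$, then $\Theta=\Lambda^P$ for a large integer $P$, and finally $\ell_0$.

*The quantizer.* Suppose that a round at scale $\ell=\ell_0\Lambda^j$ asks the query $q$ after $i<\bar T$ steps. For each such triple $(j,q,i)$ we reserve a *tile*: an interval with a center $p$ and radius $3L\Lambda^i\ell$. On it we put
$$Q(y)=q\Big(\frac{y-p}{\lambda^i\ell}\Big).\tag{13}$$
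Outside all tiles, $Q=0$.

Write $j=Pa+b$ with $0\le b<P$, and number the finitely many triples $(b,q,i)$ by $f=1,\dots,F$. The center of the tile is
$$p=\ell_0\Theta^{a+F+2}\big(1+\Theta^{-f}\big).$$
Its radius is at most $\ell_0\Theta^{a+2}/100$ when $\Theta$ is large.

Two centers with the same $a$ and indices $f<f'$ are at distance $\ell_0\Theta^{a+F+2-f}(1+O(1/\Theta))$. Two centers with $a<a'$ are at distance $\ell_0\Theta^{a'+F+2}(1+O(1/\Theta))$. The implied constants are absolute. Hence the tiles are disjoint. Moreover, if $p$ is the center of a tile of scale $\ell$ and $y$ lies in any other tile, then
$$\tfrac12\ell_0\Theta^h\le|y-p|\le2\ell_0\Theta^h\quad\text{for some integer $h$ with }\ell_0\Theta^h\ge\Theta\ell.\tag{14}$$
The stated form of $Q$ holds with $y_0=\ell_0\Theta^{F+2}/2$.

*The controller.* Let $p_t$ be the center of the tile of the query due at time $t$, and put $e_t=x_t-p_t$. The first round starts at $t=2$ with $j=0$, and $p_1=0$. After receiving $z_t$, the controller selects the next query and applies
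$$u_t=p_{t+1}-\lambda p_t-\lambda^T\ell\hat e\cdot\mathbf 1\{\text{a round ends at }t\}.$$
This realizes (10). The control is $\Lambda^j$ times a number from a finite set. So we have a counter controller, whose finite state holds the position within the round and $j\bmod P$.

Formula (13), for the intended tile, holds also when $y_t$ lies in no tile, since both sides then vanish. It can fail only at a *collision*, when $y_t$ lies in a different tile. Without collisions, the queries are answered at points within $K\nu/\ell_0$ of $e/\ell$, as Lemma 2 requires.

*Collisions are rare.* Group the rounds into *frames* of $J$ rounds. Consider a frame that starts at time $t_0$ with error $e$ and scale $\ell$. There is a constant $K_J$, independent of $\Theta$ and $\ell_0$, with two properties:

- All scales in the frame lie in $[\ell/K_J,K_J\ell]$.
- As long as the total noise in the frame is at most $2\ell_0$, we have $|y_t-p_t-\lambda^{t-t_0}e|\le K_J\ell$.

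Take $\Theta>\max\{4K_J^2,16\Lambda^{J\bar T}\}$. By (14), under this noise bound a collision at time $t$ forces
$$\tfrac14\ell_0\Theta^h\le\Lambda^{t-t_0}|e|\le4\ell_0\Theta^h\quad\text{for some integer }h.$$
Call a time $t\in[t_0,t_0+J\bar T)$ *dangerous* if it satisfies this condition. The dangerous times are determined at time $t_0$. Only one value of $h$ can occur, so there are at most $1+4/\log\Lambda$ of them.

Call a round *risky* if one of the $\bar T$ steps from its start is dangerous. A frame has at most $H=\bar T(1+4/\log\Lambda)$ risky rounds. This number does not depend on $J$.

*Drift over a frame.* Let $V_i$ be the value of $V$ after $i$ rounds of the frame, and let $H_i$ count the risky rounds among them. Let $I_i$ indicate that the total noise in these rounds is at most $\ell_0$. All expectations are conditional on the past at time $t_0$.

If $I_i=1$ and the next round is not risky, it has no collision when $\nu\le\ell_0$, so (12) applies. For a risky round we use (11). Thus $X_i=I_iV_i(2\Gamma')^{-H_i}$ satisfies $\mathbb EX_{i+1}\le\mathbb EX_i/2+K$. Consequently
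$$\mathbb E[I_JV_J]\le(2\Gamma')^H2^{-J}V_0+K.$$
Iterating (11) also gives
$$\mathbb E[(1-I_J)V_J]\le(\Gamma')^J\Pr(I_J=0)\,V_0+K.$$
Here the additive constants may depend on $J$ and $\ell_0$.

Choose $J$ so that the first coefficient of $V_0$ is at most $1/4$. Then choose $\Theta$ as above. Finally choose $\ell_0$ so large that Lemma 2 applies and, by Markov's inequality, the second coefficient is at most $1/4$. We obtain $\mathbb EV_J\le V_0/2+K$.

Apply Lemma 3, with the starts of frames as the marked times. Within a frame, $|x_t|\le|p_t|+|e_t|$ is at most a constant times the sum of $\ell$, $|e|$ and the noise in the frame. Summing over the at most $J\bar T$ possible starting times of the frame containing $t$ bounds $\mathbb E|x_t|^\eta$. All bounds are uniform over admissible noise. ∎

*Proof of (b).* It suffices to show that every $(R,\alpha)$ code has $\alpha\le\psi(1/2)$. Apply (1) step by step to the output laws given $b_1=0$ and given $b_1=1$. For $S=b_1$ this yields $\mathbb E\varepsilon_t^{1/2}\ge\frac122^{-t\psi(1/2)}$. If $\alpha>\psi(1/2)$, this contradicts Lemma 1. ∎

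*Proof of (c).* By Theorem 1 and part (b), we may assume $\gamma<2\eta$. We must show that stabilization implies $\eta\log|\lambda|\le\psi(\sigma_\gamma)$.

For an integer $h\ge1$, let $w_1=\Omega2^{h/\gamma}$ with probability $2^{-h}$, and $w_1=0$ otherwise. Set $x_1$ and all other noise to zero. This is admissible. The state $x_{t+2}$ equals $\lambda^tw_1$ plus a quantity known to the controller. By Markov's inequality, the controller can guess $w_1$ from $z_1,\dots,z_{t+1}$ with error probability at most $K2^{-h\eta/\gamma}|\lambda|^{-\eta t}$. The constant does not depend on $h$ or $t$.

This test can be simulated from $nt$ channel outputs whose common input is $1$ if $w_1=0$, and $0$ otherwise. Run both hypothetical loops on one output history. Where their input bits agree, generate the output locally. Where they differ, use a fresh sample with the appropriate sign. Writing $a(z)=W^{nt}(z|1)$ and $b(z)=W^{nt}(z|0)$, we conclude that
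$$\sum_z\min\{a/2,\ 2^{-h}b\}\le K2^{-h\eta/\gamma}|\lambda|^{-\eta t}.$$

Let $\sigma_\gamma<\sigma\le1/2$. If $2^{-h}<a/b\le2^{1-h}$, the minimum equals $a/2$, and $a^\sigma b^{1-\sigma}\le2^{h(1-\sigma)}a$. Hence
$$\sum_{z:\,a\le b}a^\sigma b^{1-\sigma}\le K|\lambda|^{-\eta t}\sum_{h\ge1}2^{h(1-\sigma-\eta/\gamma)},$$
and the series converges.

The map $z\mapsto-z$ exchanges $a$ and $b$. Since $\sigma\le1/2$, the left side is therefore at least half of the full sum, which is $2^{-t\psi(\sigma)}$. Letting $t\to\infty$ gives $\eta\log|\lambda|\le\psi(\sigma)$. Now let $\sigma\downarrow\sigma_\gamma$. ∎

## VI. Vector Plants

A single measurement does not determine a vector state, so we allow the observer a short window.

**Theorem 3.** *Take the channel and noise of Section II. Let $(\mathbf A,\mathbf B,\mathbf C)$ be controllable and observable, with $\mathbf A$ invertible and $\mathbf{CB}\ne0$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mathbf A$, with largest modulus $\varrho>1$. Suppose that there is an $(R,\alpha)$ code with*
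$$R>\sum_l\max(0,\log|\lambda_l|),\qquad\eta\log\varrho<\min\{\alpha,\psi(\sigma_\gamma)\}.$$
*Then the plant is stabilized by a counter controller and a fixed deterministic observer $c_t=Q(y_{t-3m+1},\dots,y_t)$.*

For $\gamma\ge2\eta$ the condition involving $\psi$ is redundant, by the proof of Theorem 2(b).

*Proof.* Use real Jordan coordinates, and take each $\Lambda_l$ slightly above $\max(1,|\lambda_l|)$. Then the assumptions of Section IV hold. Take $d=4m$. Each round consists of $3m$ idle steps, $T$ query steps and $m$ correction steps. Outputs received outside the query steps are ignored.

In the correction steps, the controller applies inputs whose total effect on the state is $-\mathbf A^{T+4m}\ell\hat e$. This is possible by controllability. These inputs are $\ell$ times numbers from a finite set.

*Signaling.* Let $s_t$ consist of the position within the round, including the current query, together with $t\bmod4m$. Let $\ell_t=\ell_0\Lambda^{j_t}$ be the current scale. Both are fixed before $u_{t-1}$ is applied. Put $g_t=\ell_t\,\omega(s_t)$, with real numbers $\omega(s)$ to be chosen below. The first round starts at $t=2$, and $g_t=0$ before that.

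Let $\sum_{i=0}^m\chi_iX^{m-i}$ be the characteristic polynomial of $\mathbf A$. The controller adds $\sum_{i=0}^m\chi_ig_{t+1-i}$ to $u_t$. It remains a counter controller, since it need only remember its last few states and counter increments.

By the Cayley–Hamilton theorem, the effect of this signal on $x_t$ is a fixed linear function $p_t$ of $g_t,\dots,g_{t-m+1}$. The error $e_t=x_t-p_t$ obeys (10).

*Reading the signal.* Again by Cayley–Hamilton, if no correction was applied in the last $m$ steps, then
$$\tilde y_t:=\sum_{i=0}^m\chi_iy_{t-i}=\sum_{i=0}^{2m-1}\beta_ig_{t-i}+\text{noise},\qquad\beta_0=\mathbf{CB}.\tag{15}$$
The $\beta_i$ are constants. The noise term is a fixed linear combination of noise samples from times $t-m,\dots,t$.

Choose the $\omega(s)$ linearly independent over the countable field generated by $\Lambda$ and the $\beta_i$. The noiseless value of (15) then determines the coefficient of every $\omega(s)$. The states that occur have distinct clock values among $2m$ consecutive residues modulo $4m$, so the most recent one can be identified. It is $s_t$, because $\beta_0\ne0$, and its coefficient reveals $j_t$.

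The noiseless values have the form $\ell_0\Lambda^j\varphi$, with $j\ge0$ and $\varphi$ in a finite set of nonzero reals. Distinct values are thus at least $\ell_0/K$ apart, with $K$ independent of $\ell_0$. Rounding $\tilde y_t$ to the nearest one recovers $(s_t,j_t)$ whenever the noise term is below $\ell_0/(2K)$.

*Answering a query.* At a query step, the window of $3m$ measurements lies within the current round and involves no correction. The observer decodes the last $2m$ pairs $(s,j)$ from it, and computes the last $m$ values of $p$. By observability it then obtains $e_t$ to within $K\nu$.

Since $\mathbf A$ is invertible, the observer also obtains the error $e$ at the start of the round to within $K\nu$. It divides by $\ell_t$ and evaluates the query named in $s_t$. This defines $Q$; on windows where decoding is inconsistent we set $Q=0$.

The hypothesis of Lemma 2 now holds in every round. Apply Lemma 3 with the starts of rounds as the marked times, and use $\|p_t\|\le K\ell_t$. The moment bound follows as in Theorem 2. ∎

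## VII. Discussion

For a scalar plant and the channels considered here, neither a feedback link, nor shared randomness, nor memory at the sensor enlarges the stabilization threshold. The heavy-tailed computation discussed in [1] is replaced by a counter. Its tail is geometric, because the proof bounds $\mathbb E\Lambda^{\eta j_t}$. Some unbounded memory at the controller is needed in general [2, Sec. III-C].

Known anytime codes make Theorem 2 explicit in two cases.

- **Erasure channel.** Let $n=1$, with erasure probability $\epsilon$. Then $\psi$ is constant, so $\lambda^*=\lambda_{\rm any}$ for every $\gamma>\eta$. By [7, Ths. 3.2 and 3.3], $\lambda^*=(\epsilon+(1-\epsilon)2^{-\eta})^{-1/\eta}$. A static quantizer thus matches an encoder that receives acknowledgments.
- **Heavy-tailed noise.** Random tree codes [2] give $\log\lambda_{\rm any}\ge nR_0/(1+\eta)$, where $R_0$ is the cutoff rate. Whenever $\psi(\sigma_\gamma)/\eta$ is below this value, $\lambda^*=2^{\psi(\sigma_\gamma)/\eta}$ exactly. Take $\eta=2$ and the binary symmetric channel with crossover probability $0.01$ used in [1]. For $\gamma=2.1$ the threshold is approximately $1.11^n$, whereas for $\gamma\ge4$ it exceeds $1.18^n$.

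The second case shows a real difference between noisy and noiseless links. Over a noiseless link, every $\gamma>\eta$ gives the same threshold [9], [10]. Over a channel whose transition probabilities are all positive, $\lambda^*\to1$ as $\gamma\downarrow\eta$.

Several limitations remain. We do not evaluate $\lambda_{\rm any}$ in general, and we do not settle the boundary case $|\lambda|=\lambda^*$. Theorem 3 is a sufficient condition only. The controller needs private randomization and exact knowledge of the plant. Finally, the proof gives no useful bound on the size of the tables or on the value of the moment, and the tiles lie very far from the origin. Finding small tables with a good quadratic cost is the natural next problem.
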